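\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ra}{\mathcal{R}_\alpha}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\llb}{\lambda_{\mathrm{lb}}}
\newcommand{\lub}{\lambda_{\mathrm{ub}}}
\newcommand{\Amax}{A_{\max}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\eps}{\varepsilon}

\title{The Size of the Conformal Staircase in Multi-Target Regression}
\author{Claude}
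\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $d$ targets and $n$ calibration points, scaling-score conformal prediction
\citep{RM26} returns a \emph{staircase}, a union of at most $2^d$ rectangles.
In the reported experiments very few of them survive pruning. We study the
number $N$ of survivors for base levels $\gamma\le1-\alpha$. For i.i.d.\
residual vectors with a regular density and fixed $d$, we obtain the limit of
$\EE N$ in closed form. It is bounded in $d$ for independent Pareto targets and
at most polynomial for centred Gaussian errors with any nonsingular covariance,
but exponential for independent uniform targets. In the uniform case, with the
default $\gamma=1-\alpha$ and $n^{\eps}\le d\le n^{1/2-\eps}$, we prove that
$N=2^{(1/2+o(1))d}$ with high probability. In the same setting, any union of
rectangles that matches the exact conformal region up to probability $o(1/n)$
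needs $2^{\Omega(d)}$ members. For independent targets with arbitrary continuous
laws and $\log d=o(n)$, we prove $\log N=O_P(\sqrt{n\log(nd)})$. Uniform targets
attain this order when $n^{1/2+\eps}\le d\le n^{1/\eps}$.
\end{abstract}

%% ==========================================================================
\section{Introduction}
%% ==========================================================================

A model that predicts many quantities at once, such as the loads at all nodes of
a power grid, expresses its uncertainty through a region of $\mathbb{R}^d$.
Users need to inspect this region, measure it, or pass it to an optimiser. Its
usefulness therefore depends on the length of its description as well as on its
coverage.

Conformal prediction \citep{VGS05} supplies regions with finite-sample coverage
under exchangeability. When the targets have different scales, the residuals
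must first be normalised. Estimating the scales on a separate fold gives a
single rectangle but uses up data \citep{SC24}. Estimating them transductively
uses all the data, but the exact region is then no longer a rectangle
\citep{FS25}. \citet{RM26} normalise by per-target quantiles and enclose the
exact region in an explicit union of rectangles, the staircase. It has the best
mean volume rank in their experiments.

Their bound on the number of rectangles is $2^d$, and their construction takes
time $O(2^dn\log n+4^d)$. On their datasets, with the default base level,
typically only a handful of rectangles remain once the dominated ones are
removed. This suggests that the exponential bound could be replaced by a
polynomial one for well-behaved residuals, or at least that a short
approximation always exists.

We show that both suggestions fail for independent uniform residuals, and we
identify what makes the staircase small in other cases. The test point can move
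the scale of a target only between two consecutive order statistics. We call a
target \emph{active} if this move can carry a calibration score across the
conformal threshold. A deterministic inequality shows that $\log_2N$ is
essentially the number of active targets. For a regular density, target $k$ is
active with probability about $a_k/(a_k+b_k)$. Here $a_k$ is the density, on a
logarithmic scale, at the $k$-th face of the limiting rectangle, and $b_k$ is
the density at the base quantile.

We make three contributions. First, for regular densities in fixed dimension, we
compute the limiting mean of $N$ and locate its typical value
(Theorem~\ref{thm:limit}). Second, for uniform residuals with $d$ polynomially
related to $n$, we find $\log N$ to first order (Theorem~\ref{thm:uniform}). For
$d\le n^{1/2-\eps}$ an exponential lower bound also holds for every sufficiently
accurate approximation (Theorem~\ref{thm:approx}). Third, we bound $N$ for all
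independent continuous targets with $\log d=o(n)$ (Theorem~\ref{thm:product})
and for worst-case calibration sets (Proposition~\ref{prop:worst}).

Section~\ref{sec:background} discusses earlier work and Section~\ref{sec:setup}
fixes notation. The results are stated in Section~\ref{sec:size} and evaluated
for standard distributions in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{app:proofs}
contains all proofs.

%% ==========================================================================
\section{Background and Related Work}\label{sec:background}
%% ==========================================================================

\subsection{Conformal regions made of rectangles}

The methods of \citet{SC24} and \citet{FS25} each return one rectangle, the first
by splitting the calibration set and the second by enclosing a transductive
region. \citet{Cal26} studies the union of the lower orthants of the calibration
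vectors, which has at most $n$ corners.

The closest work is \citet{RM26}. The staircase, its validity and the
description of the exact region on corner cells are theirs. We know of no
earlier lower bound on the size of their staircase, and of no upper bound other
than their $2^d$.

\subsection{Counting corners and rectangles}

The number of undominated points in an i.i.d.\ sample is a classical subject
\citep{BS66}; see \citet{IJ26} for growing dimension. Those results do not apply
here, because the $2^d$ candidate corners are strongly dependent. The random
knapsack problem also has one candidate per subset, and there the expected
Pareto set has polynomial size \citep{BV04}.

Our lower bounds arise because a slice of the staircase behaves like a weighted
majority function. Such functions can need exponentially many terms in
disjunctive normal form; \citet{OW07} study the approximation of majority. The
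proof of Theorem~\ref{thm:approx} adapts the idea that a short disjunctive normal
form has low average sensitivity \citep{Bop97}. Theorem~\ref{thm:product} is
analogous to Nazarov's $O(\sqrt{\log d})$ bound on the Gaussian surface area of
a polytope with $d$ faces \citep[see][]{KOS08}. Our bound for correlated
Gaussian errors uses the monotonicity argument of \citet{CCK15}.

%% ==========================================================================
\section{Problem Setup and Notation}\label{sec:setup}
%% ==========================================================================

Let $e_1,\ldots,e_n\in(0,\infty)^d$, with $d\ge2$, be the absolute calibration
residuals. We view them as the rows of a matrix whose columns are the targets.
In probabilistic statements the rows are i.i.d.\ with law $P$. The levels
$0<\gamma\le1-\alpha<1$ are fixed, and constants may depend on them. Put
\[
 \eta=1-\gamma,\qquad \ell=-\log(1-\alpha),\qquad
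 r=\lfloor\alpha(n+1)\rfloor,\qquad K=\lfloor\eta(n+1)\rfloor,
\]
and take $n$ large enough that $2\le r\le K<n$. We write $\phi$ and $\bPhi$ for
the standard normal density and upper tail. Rectangles are axis-parallel.

Let $U_k$ and $L_k$ be the $K$-th and $(K+1)$-th largest entries of column $k$.
For $T\subseteq[d]$, the \emph{$T$-score} of row $i$ is
\[
 \sigma_i^T=\max\Bigl(\max_{k\in T}\frac{e_i^{(k)}}{L_k},\
                      \max_{k\notin T}\frac{e_i^{(k)}}{U_k}\Bigr),
\]
and $\lambda_T$ is the $r$-th largest $T$-score. Both are nondecreasing in $T$.
Write $\llb=\lambda_\varnothing$ and $\lub=\lambda_{[d]}$. The staircase
is\footnote{Our $T$ is the set $\bar S$ of \citet{RM26}. We follow their
staircase proposition, which is the version proved valid. Their printed
Algorithm~3 leaves the coordinates in $T$ out of the score.}
\[
 \calS=\bigcup_{T\subseteq[d]}B_T,\qquad
 B_T=\prod_{k\in T}[0,U_k]\times\prod_{k\notin T}[0,\lambda_TU_k].
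\]
Its \emph{size} $N$ is the number of distinct rectangles $B_T$ that are maximal
under inclusion.

The exact conformal region $\Ra$ is defined as follows. Given a candidate
residual $x$, clamp each $x^{(k)}$ to $[L_k,U_k]$ to form a base vector, and score
every vector by its largest ratio to this base. Then $x\in\Ra$ if its score is at
most the $r$-th largest calibration score. \citet{RM26} prove that $\Ra$ has
coverage at least $1-\alpha$ and that $\Ra\subseteq\calS$.

Put $t(x)=\max_kx^{(k)}/U_k$ and $T(x)=\{k:x^{(k)}\le U_k\}$. The \emph{corner
cell} of $T$ consists of the points with $x^{(k)}\le L_k$ on $T$ and
$x^{(k)}>U_k$ off $T$. The definitions give, for $t(x)>1$,
\begin{equation}\label{eq:member}
 x\in\calS\iff t(x)\le\lambda_{T(x)},
\end{equation}
and on corner cells the same condition describes $\Ra$.

The numbers $e_i^{(k)}/L_k$ and $e_i^{(k)}/U_k$ are the \emph{ratios}. The data
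are \emph{generic} if the ratios exceeding $1$ are pairwise distinct. This holds
almost surely when $P$ has a density.

%% ==========================================================================
\section{The Size of the Staircase}\label{sec:size}
%% ==========================================================================

We first reduce the problem to counting active targets. We then carry out this
count in fixed dimension and in growing dimension, and finish with
approximations and worst-case data.

\subsection{Irredundant sets}

Call $T$ \emph{irredundant} if $\lambda_{T\setminus\{k\}}<\lambda_T$ for every
$k\in T$, and let $N^*$ be the number of irredundant sets. The empty set is
always irredundant.

\begin{lemma}[Maximal rectangles]\label{lem:maximal}
Suppose $\llb>1$. Then $B_T$ is maximal if and only if $T\ne[d]$ and $T$ is
irredundant, so $N^*/2\le N\le N^*$. Every union of rectangles $\calU$ with
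$\Ra\subseteq\calU\subseteq\calS$ has at least $N$ members.
\end{lemma}
\begin{proof}Appendix~\ref{pf:maximal}.\end{proof}

A lower bound on $N$ therefore applies to every rewriting of the staircase as a
union of rectangles, and to every tighter such enclosure of $\Ra$.

\subsection{Active targets}

\begin{definition}[Windows and active targets]
Fix a level $t>1$. The entry $e_i^{(k)}$ is \emph{above} if $e_i^{(k)}>tU_k$,
\emph{below} if $e_i^{(k)}<tL_k$, and \emph{in the window} otherwise. A row is
\emph{undecided} if it has a window entry and no entry above. The set $A(t)$ of
\emph{active} targets consists of the columns containing a window entry of an
undecided row. Its subset $A_1(t)$ consists of the columns containing the only
window entry of some undecided row. Put
$\Amax=\max\{|A(t)|:\llb\le t\le\lub\}$.
\end{definition}

\begin{lemma}[Counting inequality]\label{lem:count}
Suppose $\llb>1$.
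\begin{enumerate}
\item Every irredundant $T$ satisfies $T\subseteq A(\lambda_T)$, and
\[
 N^*\le2^{-d}\sum_{T}2^{|A(\lambda_T)|}\le2^{\Amax}.
\]
\item For generic data, every $T$ with $T\subseteq A_1(\lambda_T)$ is
irredundant, and
\[
 N^*\ge2^{-d}\sum_T2^{|A_1(\lambda_T)|}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}Appendix~\ref{pf:count}.\end{proof}

The two sums agree when no undecided row has two window entries. Item~1 also
gives an algorithm: for each ratio $t\in[\llb,\lub]$, test the subsets of $A(t)$
for irredundance. This lists the staircase in time $O(n^2d^3\,2^{\Amax})$. Our
probabilistic upper bounds are proved for $\Amax$, so they bound this running
time as well.

\subsection{Fixed dimension}

\begin{definition}[Regular law]
Let $P$ have distribution function $F$ and a bounded density $f$ that is positive
and continuous on an open, possibly unbounded rectangle $\mathcal D$ and zero
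elsewhere. Suppose that the marginal densities $f_k$, obtained by integrating
$f$, are continuous on the sides of $\mathcal D$. Let $u_k$ be the
$\gamma$-quantile of target $k$, let $\lambda^*$ solve $F(\lambda^*u)=1-\alpha$,
and put $h=\lambda^*u$. We call $P$ \emph{regular} if $h\in\mathcal D$. In that
case we set
\[
 a_k=h_k\,\partial_kF(h),\qquad b_k=u_kf_k(u_k),\qquad
 \pi_k=\frac{a_k}{a_k+b_k},\qquad p_k=\frac{a_k}{\sum_la_l}.
\]
\end{definition}

Since $d\ge2$ and $f$ is positive, $F(u)<\gamma\le1-\alpha$, so $\lambda^*>1$.
The next lemma describes the undecided rows near the conformal threshold.

\begin{lemma}[Local limit]\label{lem:local}
Let $P$ be regular. Fix $T\subseteq[d]$ and an integer $j\ge0$, let $t$ be the
$(r+j)$-th largest $T$-score, and let $n\to\infty$.
\begin{enumerate}
\item With probability tending to one, at every level within a factor
$\max_kU_k/L_k$ of $t$, every undecided row has exactly one window entry.
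\item The numbers of rows undecided at $t$ with a window entry in column $k$
converge jointly in law to $(G_k+\mathbf1\{\kappa=k\})_{k\in[d]}$. Here
$\kappa,G_1,\ldots,G_d$ are independent, $\PP(\kappa=k)=p_k$, and
$\PP(G_k\ge m)=\pi_k^m$ for $m=0,1,\ldots$.
\end{enumerate}
\end{lemma}
\begin{proof}Appendix~\ref{pf:local}.\end{proof}

\begin{theorem}[Limiting size]\label{thm:limit}
Let $P$ be regular, with $d$ fixed. Then
\begin{equation}\label{eq:mean}
 \lim_{n\to\infty}\EE N
 =\sum_{k=1}^dp_k\Bigl(2\prod_{l\ne k}(1+\pi_l)-\prod_{l\ne k}\pi_l\Bigr).
\end{equation}
Moreover, let $D=\sum_k\pi_k$ and $H=1+\sum_ka_k/b_k$. For every $x>0$,
\begin{equation}\label{eq:typical}
 \liminf_{n\to\infty}\PP\bigl(D-x-2\le\log_2N\le\Amax\le D+x+1\bigr)
 \ge1-4\sqrt H\exp\Bigl(-\frac{x^2}{4D+2x}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}Appendix~\ref{pf:limit}.\end{proof}

The targets may be dependent in this theorem. The number $D$ acts as an effective
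dimension: when $D$ is large compared with $\log H$, the typical size is
$2^{(1+o(1))D}$.

\subsection{Growing dimension}

Theorem~\ref{thm:limit} does not say how large $n$ must be. For uniform residuals
we can let $n$ and $d$ grow together. Put
\[
 \pi_0=\frac{1-\alpha}{1-\alpha+\gamma},\qquad
 \Psi(y)=\int_y^\infty\bPhi(v)\,dv .
\]
Thus $\pi_0\ge1/2$, with equality at the default $\gamma=1-\alpha$.

\begin{theorem}[Uniform residuals]\label{thm:uniform}
Let $P$ be uniform on $(0,1)^d$, and let $n\to\infty$ with
$n^\eps\le d\le n^{1/\eps}$ for a fixed $\eps\in(0,1/2)$. Define $z$ by
$d\,\Psi(z)=\ell\sqrt{\gamma n/\eta}$. Then both $\log_2N$ and $\Amax$ equal
$(1+o_P(1))\,\pi_0\,d\,\bPhi(z)$. In particular,
\[
 \log_2N=(1+o_P(1))\,\pi_0\times
 \begin{cases}
  d&\text{if }d/\sqrt n\to0,\\[2pt]
  \ell\sqrt{(\gamma/\eta)\,n\log(d^2/n)}&\text{if }d/\sqrt n\to\infty.
 \end{cases}
\]
\end{theorem}
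\begin{proof}Appendix~\ref{pf:uniform}.\end{proof}

For example, $n=d^3$ calibration points produce $2^{(1/2+o(1))d}$ rectangles at
the default level. Beyond $d\approx\sqrt n$, only targets whose quantile is
unusually underestimated can be active. The resulting ceiling holds for all
independent continuous targets.

\begin{theorem}[Independent targets]\label{thm:product}
For every $\delta>0$ there is $C=C(\alpha,\gamma,\delta)$ with the following
property. Let $n\to\infty$ with $\log d=o(n)$, and let $P$ be any product of
atomless laws on $(0,\infty)$, possibly depending on $n$. For large $n$, with
probability at least $1-\delta$,
\[
 \log_2N\le C\sqrt{n\log(nd)} .
\]
\end{theorem}
\begin{proof}Appendix~\ref{pf:product}.\end{proof}

By Theorem~\ref{thm:uniform}, this order cannot be improved when
$n^{1/2+\eps}\le d\le n^{1/\eps}$.

\subsection{Approximation by fewer rectangles}

One might hope that most of the rectangles carry negligible probability. The
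natural unit of error is $1/n$, the order of the change in coverage when the
conformal rank moves by one. An error well below this unit already requires
exponentially many rectangles.

\begin{theorem}[No short approximation]\label{thm:approx}
Let $P$ be uniform on $(0,1)^d$ and $n^\eps\le d\le n^{1/2-\eps}$ for a fixed
$\eps>0$. There is $c=c(\alpha,\gamma)>0$, and for every $\delta>0$ there is
$c'=c'(\alpha,\gamma,\delta)>0$, such that for large $n$ the following holds with
probability at least $1-\delta$. Every union $\calU$ of at most $\exp(cd)$
rectangles satisfies
\[
 P(\Ra\setminus\calU)+P(\calU\setminus\calS)\ge c'/n .
\]
In particular, $\calU$ differs from each of $\Ra$ and $\calS$ on a set of
probability at least $c'/n$.
\end{theorem}
\begin{proof}Appendix~\ref{pf:approx}.\end{proof}

The rectangles may depend on the data and on $P$. They need not be among the
$B_T$ or contain the origin.

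\subsection{Worst-case calibration sets}

For arbitrary data the ceiling of Theorem~\ref{thm:product} disappears, and the
volume is hard to compute whatever representation is used.

\begin{proposition}[Worst case]\label{prop:worst}
Let $d\ge r$. The largest value of $N$ over calibration sets with $\llb>1$ lies
between $\lfloor d/r\rfloor^r$ and $(\mathrm ed/r)^r$. For fixed rational
$\alpha$ and $\gamma$, it is NP-hard to approximate the volume of $\calS$ within
a factor $2^d$, given an integer calibration matrix of arbitrary size.
\end{proposition}
\begin{proof}Appendix~\ref{pf:worst}.\end{proof}

%% ==========================================================================
\section{Examples}\label{sec:examples}
%% ==========================================================================

\subsection{Standard distributions}

Write $\bar N_d$ for the limit in \eqref{eq:mean}. When all $\pi_k$ equal $\pi$,
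it reduces to
\[
 \bar N_d=2(1+\pi)^{d-1}-\pi^{d-1}.
\]

\begin{corollary}[Dependence on the tails]\label{cor:examples}
Let $b=2u\phi(u)$, where $2\bPhi(u)=\eta$.
\begin{enumerate}
\item For i.i.d.\ Pareto targets, $\bar N_d\le2\mathrm e$ for every $d$.
\item For the absolute values of a centred Gaussian vector with any nonsingular
covariance, $\bar N_d\le2(\mathrm ed^2/\alpha^2)^{\alpha/b}$. For independent
coordinates, $\bar N_d=d^{\,2(1-\alpha)\ell/b+o(1)}$.
\item For i.i.d.\ targets uniform on $(0,1)$,
$\bar N_d=2(1+\pi_0)^{d-1}-\pi_0^{d-1}$.
\item The supremum of $\bar N_d$ over regular laws with i.i.d.\ targets is
$2^d-1$.
\end{enumerate}
\end{corollary}
\begin{proof}Appendix~\ref{pf:examples}.\end{proof}

For $\alpha=0.1$ and $\gamma=0.9$, the exponents of $d$ in item~2 are about
$0.59$ and $0.56$. For uniform targets the mean grows like $(3/2)^d$, faster
than the typical value $2^{d/2}$. Table~\ref{tab:mean} gives numerical values.

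\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
I.i.d.\ targets&$d=2$&$d=4$&$d=8$&$d=16$\\
\midrule
Pareto&2.3&3.4&4.1&4.5\\
Absolute Gaussian&2.4&4.3&7.0&11.8\\
Uniform&2.5&6.6&34.2&875.8\\
\midrule
$2^d$&4&16&256&65{,}536\\
\bottomrule
\end{tabular}
\caption{The limiting mean size \eqref{eq:mean} at $\alpha=0.1$, $\gamma=0.9$.}
\label{tab:mean}
\end{table}

\subsection{Comparison with the reported sizes}

For $d=2$, formula \eqref{eq:mean} equals $2+p_1\pi_2+p_2\pi_1$. The limiting
retained fraction $\bar N_2/4$ therefore lies between $0.5$ and $0.75$ for every
regular law, and it is $0.60$ for independent Gaussian errors at the levels
above. In Table~3 of \citet{RM26}, nine of the ten two-target datasets have
fractions between $0.51$ and $0.67$ at the default level. Their two eight-target
datasets retain about four and five rectangles. This agreement is only
indicative, since those datasets need not be regular.

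%% ==========================================================================
\section{Conclusion}\label{sec:conclusion}
%% ==========================================================================

The size of the conformal staircase depends on the residual density at its faces
relative to the density at the base quantiles. Its limiting mean is bounded for
Pareto targets, at most polynomial for Gaussian errors, and exponential for
uniform targets. Over regular laws the bound $2^d$ can be lowered only to
$2^d-1$, so pruning gives no general guarantee of a short description.

These results do not affect the validity of the staircase. They also do not
prevent testing whether a given point belongs to it, which takes time $O(nd)$ by
\eqref{eq:member}. They limit explicit descriptions of this region by
rectangles, and say nothing against conformal methods that target a different
region. The best constant $c$ in Theorem~\ref{thm:approx} remains open, as does
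a version of Theorem~\ref{thm:limit} for dependent targets with $d$ growing
with $n$.

\appendix
%% ==========================================================================
\section{Proofs}\label{app:proofs}
%% ==========================================================================

\subsection{Proof of Lemma~\ref{lem:maximal}}\label{pf:maximal}

All $\lambda_T$ exceed $1$, so the $B_T$ are distinct and
$B_{[d]}\subsetneq B_\varnothing$. For $T\ne[d]$, let $x_T$ have coordinates $0$
on $T$ and $\lambda_TU_k$ off $T$. It lies in a corner cell, so $x_T\in\Ra$ by
\eqref{eq:member}. Comparing coordinates gives
\[
 B_T\subseteq B_{T'}\iff x_T\in B_{T'}\iff
 T'\subseteq T\text{ and }\lambda_{T'}\ge\lambda_T .
\]
By monotonicity, some $T'\ne T$ satisfies this exactly when $T$ is not
irredundant. This proves the first claim. It also gives
$\max(1,N^*-1)\le N\le N^*$.

Suppose that a rectangle inside $\calS$ contains $x_T$ and $x_{T'}$, where $B_T$
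and $B_{T'}$ are maximal. It then contains their coordinatewise maximum, which
lies in some $B_{T''}$. Hence $x_T,x_{T'}\in B_{T''}$, and $T=T''=T'$. So these
$N$ points of $\Ra$ lie in different members of $\calU$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{pf:count}

Fix $t>1$ and let $\mathcal T_t=\{T:\lambda_T=t\}$. Membership in $\mathcal T_t$
is determined by the signs of $\sigma_i^T-t$, $i\in[n]$.

\emph{Upper bound.} A row with an entry above has positive sign for every $T$,
and a row with all entries below has negative sign. The sign of an undecided row
depends only on which of its window columns lie in $T$. So membership in
$\mathcal T_t$ depends only on $T\cap A(t)$. Irredundant members of
$\mathcal T_t$ are therefore subsets of $A(t)$, and there are at most
$2^{|A(t)|-d}|\mathcal T_t|$ of them. Sum over $t$.

\emph{Lower bound.} Let $T'\subseteq T$ both belong to $\mathcal T_t$. By
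genericity, each of them gives exactly $r-1$ positive signs and one zero sign.
Scores are monotone in $T$, so every row has the same sign under $T$ and $T'$.

Suppose $k\in A_1(t)\cap(T\setminus T')$, and let row $i$ witness $k\in A_1(t)$.
Its sign under $T$ is that of $e_i^{(k)}/L_k-t\ge0$. Its sign under $T'$ is that
of $e_i^{(k)}/U_k-t\le0$. Both signs must then be zero, which contradicts
genericity. Hence $T$ and $T'$ agree on $A_1(t)$. In particular $T$ is
irredundant if $T\subseteq A_1(t)$.

Every member of $\mathcal T_t$ contains an irredundant member, and we have shown
that each irredundant member lies in at most $2^{d-|A_1(t)|}$ members. So there
are at least $2^{|A_1(t)|-d}|\mathcal T_t|$ irredundant members. Sum over
$t$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

By the Glivenko--Cantelli theorem for rectangles, $L_k,U_k\to u_k$ in
probability, and every $T$-score of rank $r+O(1)$ tends to $\lambda^*$. By
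dominated convergence, $\partial_kF$ is continuous at $h$.

\emph{Rows attaining the quantiles.} By Scheff\'e's lemma, the conditional
density of the other coordinates given $e^{(k)}=v$ converges in $L^1$ as
$v\to u_k$. Given column $k$, this is the density of the other coordinates of the
row attaining $v=L_k$ or $v=U_k$. So the probability that its $l$-th coordinate,
$l\ne k$, lies within $\xi$ of $u_l$ or $h_l$ tends to zero as $n\to\infty$ and
then $\xi\to0$. Its $k$-th coordinate tends to $u_k\ne h_k$. These rows can thus
be ignored in the counts below.

\emph{Poisson approximation.} We twice reveal a bounded number of special rows,
which define finitely many pieces of $\mathbb R_+^d$, and then reveal the piece
containing each other row. Both times, this information determines that the
special rows have their prescribed ranks. The other rows are therefore
conditionally independent, each with law $P$ conditioned on its piece.

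With probability tending to one, the nonempty pieces will have probabilities
bounded away from zero. By Glivenko--Cantelli, a piece $Q$ then holds
$(1+o_P(1))nP(Q)$ rows. We use the inequality of \citet{LeC60}: if independent
points fall in a set with probabilities $q_i$, those that do form a process
within $\sum q_i^2$ in total variation of the Poisson process with the same mean
measure. Consequently, on any subset of the pieces that is determined by the
revealed data and has probability $O_P(1/n)$, the other rows are conditionally
within $o_P(1)$ of a Poisson process of intensity $nP$.

\emph{Spacings.} Take as special the rows attaining $U_1,\ldots,U_d$, and as
pieces the $2^d$ orthants around $U$. The slab
$\{U_k\exp(-x_k/n)<e^{(k)}<U_k\}$ has probability $(b_kx_k+o_P(1))/n$. Two such
slabs meet in probability $o_P(1/n)$, by the $L^1$ convergence above. The chance
that all are empty thus tends to $\exp(-\sum_kb_kx_k)$. Hence the variables
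$\Delta_k=n\log(U_k/L_k)$ converge to independent exponentials with rates $b_k$.

\emph{Scores near $t$.} Fix an integer $M\ge1$, and let $t_0$ be the $(r+j-M)$-th
largest $T$-score. Take as special the rows attaining the $L_k$, the $U_k$ and
$t_0$. The pieces are the corner cells, each split according to whether the
$T$-score exceeds $t_0$. Their probabilities are bounded below as required,
because $u_k<h_k$ and $h\in\mathcal D$.

Give row $i$ the \emph{position} $n\log(t_0/\sigma_i^T)$, and as its \emph{mark}
the coordinate attaining its score. The residuals with mark $k$ and position in
a fixed interval $[x,x']$ have probability $(a_k(x'-x)+o_P(1))/n$. Two parts of
this set have Lebesgue measure, and hence probability, $O_P(n^{-2})$. One is the
part outside the corner cells. The other is the part where a second coordinate
comes within a factor $1+O_P(1/n)$ of attaining the score. With probability
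tending to one, the latter contains no non-special row. The marked positions of
the non-special rows converge to independent Poisson processes of rates $a_k$.
The limit is independent of the $\Delta_k$, which were revealed.

The level $t$ has position $X_M$, the $M$-th point to the right of $0$. A row that
is undecided at one of the levels in item~1 has position within $2\max_k\Delta_k$
of $X_M$. Each of its window entries comes within a factor $1+O_P(1/n)$ of
attaining its score. On the event $X_M>2\max_k\Delta_k$ it is not the row
attaining $t_0$, so with probability tending to one its only window entry is at
its mark. The rows undecided at $t$ with window entry in column $k$ are then the
points of mark $k$ in
\[
 [X_M-\Delta_k,X_M]\quad\text{if }k\in T,\qquad
 [X_M,X_M+\Delta_k]\quad\text{if }k\notin T .
\]

In the limit the merged process has i.i.d.\ exponential gaps and i.i.d.\ marks
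with law $(p_k)$. Now let $M\to\infty$. The probability of
$X_M>2\max_k\Delta_k$ tends to one. Seen from $X_M$, the process becomes a
family of independent Poisson processes of rates $a_k$, together with a point at
the origin carrying an independent mark $\kappa$. Finally, a Poisson process of
rate $a_k$ has at least $m$ points in an independent exponential interval of
rate $b_k$ with probability $\pi_k^m$.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}

With probability tending to one, $\llb>1$. Since $\lub/\llb\le\max_kU_k/L_k$,
Lemma~\ref{lem:local} shows that, with probability tending to one, undecided rows
have a single window entry at every level in $[\llb,\lub]$. We work on this
event, where $A=A_1$ at these levels.

\emph{Mean.} By Lemma~\ref{lem:count}, $T$ is irredundant exactly when
$T\subseteq A(\lambda_T)$. By Lemma~\ref{lem:local} with $j=0$, this has limiting
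probability $\sum_kp_k\prod_{l\in T\setminus\{k\}}\pi_l$. Summing over
$T\ne[d]$ gives \eqref{eq:mean}.

\emph{Lower tail.} Let $Y=\sum_k\mathbf1\{G_k\ge1\}$, which has mean $D$. At each
level considered in Lemma~\ref{lem:local}, the limit of $|A(t)|$ lies between $Y$
and $Y+1$. By Chernoff's bounds, $\PP(Y<D-x)$ and $\PP(Y>D+x)$ are at most
$\theta=\exp(-x^2/(2D+x))$. By Markov's inequality, outside an event of
probability $2\theta+o(1)$, at least half of the sets $T$ have
$|A_1(\lambda_T)|\ge D-x$. Then $N\ge N^*/2\ge2^{D-x-2}$.

\emph{Upper tail.} Let $V$ be the number of rows undecided at $\llb$. Its
limiting law has mean $H$. Exactly $r-1+V$ rows have $[d]$-score at least $\llb$.
Given $t\in[\llb,\lub]$, let $t'$ be the smallest $[d]$-score that is at least
$t$. Its rank is $r+j$ for some $0\le j<V$.

If row $i$ is undecided at $t$, with its single window entry in column $k$, then
its $[d]$-score is $e_i^{(k)}/L_k$, which is at least $t'$. So the row is still
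undecided at $t'$, with the same window entry. Hence $A(t)\subseteq A(t')$, and
for every integer $J\ge1$,
\[
 \limsup_n\PP(\Amax>D+x+1)\le\frac H{J+1}+J\theta .
\]
With $J=\lfloor\sqrt{H/\theta}\rfloor$ this is at most $2\sqrt{H\theta}$. Since
$2\theta\le2\sqrt{H\theta}$, we obtain \eqref{eq:typical}.\qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{pf:uniform}

\emph{A deterministic range of levels.} Put $s=\sqrt{\gamma\eta/n}$ and
$\mu=d\bPhi(z)$, so that $ds\Psi(z)=\gamma\ell$. If $z\le0$, then $d=O(\sqrt n)$
and $\mu\ge d/2$. If $z>0$, then $z=O(\sqrt{\log n})$ and
$\bPhi(z)\asymp(1+z)\Psi(z)$. In both cases $\mu=\Omega(n^\eps)$ and
$\mu=O(\sqrt{n\log n})$.

Fix a small $\tau>0$. Let $\calI$ be the interval of levels $t=1/(\gamma-sy)$ for
which
\[
 \omega:=\Psi(y)/\Psi(z)\in[1-\tau,1+\tau].
\]
Since $\Psi(y)\ge-y$, we have $-sy=O(1/d)$ when $y<0$. Also
$y\le O(\sqrt{\log n})$. So $t\to1/\gamma$ uniformly on $\calI$. The function
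$\Psi$ is log-concave, so $\bPhi/\Psi$ is increasing. As $\bPhi$ is decreasing,
it follows that $|d\bPhi(y)/\mu-1|\le\tau$.

Call an event \emph{very likely} if its complement has probability smaller than
every power of $1/n$, uniformly in $t\in\calI$. By Hoeffding's inequality, very
likely
\begin{equation}\label{eq:close}
 |L_k-\gamma|,\ |U_k-\gamma|\le n^{-1/2}\log n\qquad\text{for all }k.
\end{equation}
For success probabilities in a compact subset of $(0,1)$, a binomial tail at
$v=o(n^{1/6})$ standard deviations is $(1+o(1))\bPhi(v)$
\citep[Section~VII.6]{Fel68}. Hence, uniformly in $v\le\log^2n$,
\begin{equation}\label{eq:moderate}
 \PP(U_k<\gamma-sv)\sim\PP(L_k<\gamma-sv)\sim\bPhi(v).
\end{equation}

Fix $t\in\calI$. Let $O_k$ and $W_k$ be the sets of rows whose $k$-th entry is
above and in the window, respectively, and put $O=\bigcup_kO_k$. Columns are
independent and each is exchangeable. So, given their sizes, the pairs
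$(O_k,W_k)$ are independent uniform pairs of disjoint sets. Given $L_k$ and
$U_k$, the $K-1$ entries exceeding $U_k$ are i.i.d.\ uniform on $(U_k,1)$.

\emph{Entries above.} Integrating \eqref{eq:moderate} over $v\ge y$, and using
\eqref{eq:close} for the remaining tail, gives
\[
 \EE|O_k|=(K-1)\,\EE\frac{(1-tU_k)_+}{1-U_k}
 \sim\frac{ns\Psi(y)}\gamma=\frac{n\ell\omega}d .
\]
By \eqref{eq:close}, very likely $|O_k|\le n^{1-\eps/2}$ for all $k$. Bernstein's
inequality for the truncated sizes then shows that very likely
$\sum_k|O_k|=(\ell\omega+o(1))n$. Given the sizes, expose these $O(n)$ elements
one at a time and apply Azuma's inequality. Very likely
\begin{equation}\label{eq:union}
 \frac{|O|}n=1-\prod_k\Bigl(1-\frac{|O_k|}n\Bigr)+o(1)
 =1-(1-\alpha)^\omega+o(1).
\end{equation}
For $\tau\le1/2$, the main term is within $2\tau/\mathrm e$ of $\alpha$.

\emph{Window entries.} The set $W_k$ is empty unless $tL_k<1$. By
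\eqref{eq:moderate}, this event and the smaller event $tU_k<1$ both have
probability $(1+o(1))\bPhi(y)$. The quotient $L_k/U_k$ is independent of $U_k$,
with $\PP(L_k/U_k\le v)=v^{n-K}$. So $n(1-L_k/U_k)$ converges to an exponential
variable of rate $\gamma$.

Very likely $tL_k>U_k$. When also $tU_k<1$, the size $|W_k|$ is conditionally
binomial with parameters $K-1$ and $t(U_k-L_k)/(1-U_k)$. Given $tU_k<1$, it
therefore converges to a Poisson variable whose mean is exponential of rate
$\gamma$. For fixed $v\in(0,1)$ it follows that
\[
 \EE\bigl(1-v^{|W_k|}\bigr)\sim\bPhi(y)\,\frac{1-v}{1-v+\gamma}.
\]
By Chernoff's bound, $\sum_k(1-v^{|W_k|})$ is very likely $1+o(1)$ times its mean.
Also, very likely every $|W_k|\le\log^3n$, and
$w:=\sum_k|W_k|\le2\mu\log^3n$.

\emph{Active targets.} We have $k\in A(t)$ exactly when $W_k\not\subseteq O$.
Given all the sets $O_k$ and the sizes $|W_k|$, these events are independent. By
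\eqref{eq:union}, their probabilities lie between $1-(\alpha+\tau)^{|W_k|}$ and
$1-(\alpha-\tau)^{|W_k|}$. Chernoff's bound gives, very likely,
$|A(t)|=(\pi_0+O(\tau))\mu$.

Next, given only the sizes $|W_k|$, place the $w$ window entries one at a time.
Each lands in a row that already holds one with probability at most
$w/(n-w)\le n^{-1/3}$. Very likely this happens $o(\mu)$ times, and
$|A(t)\setminus A_1(t)|$ is at most twice that number. Thus, very likely,
\begin{equation}\label{eq:active}
 |A(t)|=(\pi_0+O(\tau))\mu\quad\text{and}\quad|A_1(t)|=(\pi_0+O(\tau))\mu .
\end{equation}

\emph{All levels at once.} Condition on $L$, $U$ and the places of the larger
entries. Ratios in $\calI$ coming from different entries are then independent
with bounded densities. The two ratios of one entry differ by at least
$U_k/L_k-1$. Since $d$ is polynomial in $n$, there is a constant $C$ such that,
with probability tending to one, the ratios in $\calI$ are $n^{-C}$-separated.

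The status of every entry is constant between consecutive ratios. At a ratio,
all statuses equal those on one of its two sides. So every configuration that
occurs in $\calI$ also occurs on a fixed grid of mesh $n^{-C}/3$ containing the
endpoints. A union bound gives \eqref{eq:active} for all $t\in\calI$ at once,
with probability tending to one.

At the left end of $\calI$ we have $\omega=1+\tau$, so $|O|\ge r+1$ by
\eqref{eq:union}. At the right end $\omega=1-\tau$, so $|O|+w<r$. Hence, with
probability tending to one,
\begin{equation}\label{eq:inside}
 \text{for every $T$, the $r$-th and $(r+1)$-th largest $T$-scores lie in $\calI$.}
\end{equation}
Lemmas~\ref{lem:maximal} and~\ref{lem:count} now give
$\min_{\calI}|A_1|-1\le\log_2N\le\Amax\le\max_{\calI}|A|$. Letting $\tau\to0$
proves the main claim.

If $d/\sqrt n\to0$, then $z\to-\infty$ and $\mu\sim d$. If
$d/\sqrt n\to\infty$, then $z\sim\sqrt{\log(d^2/n)}$ and $\mu\sim z\,d\Psi(z)$.
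This gives the two special cases.\qed

\subsection{Proof of Theorem~\ref{thm:product}}\label{pf:product}

Put $\zeta=\sqrt{\log(nd)/n}$, which tends to zero.

\emph{A binomial estimate.} For every $p$ and $X\sim\mathrm{Bin}(n-1,p)$,
\begin{equation}\label{eq:binomial}
 \PP(X=K-1)\le C_1\zeta\,\PP(X<K-1)+(nd)^{-2}.
\end{equation}
If $p\ge(K-1)/(n-1)+2\zeta$, this follows from Hoeffding's inequality. The case
$p=0$ is trivial. Otherwise, for $K-1-1/\zeta\le i\le K-1$,
\[
 \frac{\PP(X=i-1)}{\PP(X=i)}=\frac{i(1-p)}{(n-i)p}\ge1-O(\zeta),
\]
because $1/(n\zeta)\le\zeta$. So each of the $\lfloor1/\zeta\rfloor$ values just
below $K-1$ has probability at least a constant times $\PP(X=K-1)$.

\emph{Expected counts.} For $t>1$, let $g(t)$ be the expected number of entries
above, and $g^+(t)$ the expected number above or in the window. Condition on one
entry having the value $v$, and let $X$ count the other entries of its column
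that exceed $v/t$. Almost surely, the entry is above exactly when $X<K-1$, and
in the window exactly when $X=K-1$. So \eqref{eq:binomial} gives
\[
 g^+(t)-g(t)\le C_1\zeta\,g(t)+1 .
\]
The same description shows that $g$ is continuous and nonincreasing, with limits
$d(K-1)$ at $1$ and $0$ at infinity.

Choose an integer $M$ with $\exp(-M)\le\delta(1-\alpha)/2$. If $d(K-1)\le Mn$,
then $d=O(M)$ and the bound $N\le2^d$ suffices. Otherwise choose
$1<t_0<\cdots<t_{Mn}=\infty$ with $g(t_j)=Mn-j$.

By independence of the columns, a given row has no entry above at level $t_0$
with probability at most $\exp(-g(t_0)/n)=\exp(-M)$. The event $\llb\le t_0$
requires at least $n-r+1\ge(1-\alpha)n$ such rows. By Markov's inequality it has
probability at most $\delta/2$.

\emph{Conclusion.} For $t\in[t_j,t_{j+1})$, every $k\in A(t)$ has an entry in
$[t_jL_k,t_{j+1}U_k]$. These events are independent over $k$. The expected number
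that occur is at most
\[
 g^+(t_j)-g(t_{j+1})\le\nu:=C_1\zeta Mn+2 .
\]
By Chernoff's bound and a union bound, $|A(t)|\le2\nu$ for all $t\ge t_0$, except
with probability $Mn\exp(-\nu/3)=o(1)$. When also $\llb>t_0$,
Lemma~\ref{lem:count} gives $\log_2N\le\Amax\le2\nu$.\qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{pf:approx}

We keep the notation of Appendix~\ref{pf:uniform}. In the present range
$\Psi(y)\sim-y$, so $1/t-\gamma$ is positive and of order $1/d$ on $\calI$. The
bound in \eqref{eq:close} is $o(1/d)$. Fix $\tau$ small enough. With probability
tending to one, \eqref{eq:inside} holds and, for all $t\in\calI$ and all $k$,
\begin{equation}\label{eq:good}
 |A_1(t)|\ge\frac{\pi_0d}2,\qquad tU_k<1,\qquad
 L_k=\gamma+O(1/d),\qquad(t-1)U_k=\eta+O(1/d).
\end{equation}
Let $\lambda'_T$ be the $(r+1)$-th largest $T$-score. Let $\calX$ consist of the
points $x$ in corner cells for which $\lambda'_{T(x)}<t(x)<\lambda_{T(x)}$ and
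$t(x)$ is not a ratio. Then $\calX\subseteq\Ra\cap[0,1]^d$.

\emph{The probability of $\calX$.} The corner cell of $T\ne[d]$ contributes
\[
 \prod_{k\in T}L_k\prod_{k\notin T}U_k\,
 \bigl[(\lambda_T-1)^{d-|T|}-(\lambda'_T-1)^{d-|T|}\bigr].
\]
By the mean value theorem and \eqref{eq:good},
\begin{equation}\label{eq:shell}
 P(\calX)\ge c_1\sum_T\gamma^{|T|}\eta^{d-|T|}\,(d-|T|)\,(\lambda_T-\lambda'_T).
\end{equation}

Fix $T$. Condition on $L$, $U$, the places of the entries that equal or exceed
them, and the $r$ rows of largest $T$-score. In the other rows, the entries
exceeding $U_k$ are independent and uniform on $(U_k,\lambda_TL_k)$ if $k\in T$,
and on $(U_k,\lambda_TU_k)$ otherwise. Here we assume \eqref{eq:close} and
$\lambda_T\in\calI$, so these intervals lie in $(0,1)$ and have length at least
$\eta/2$. The remaining entries have ratios at most $1+o(1)$. A union bound over
the entries gives, for fixed $\xi>0$ and uniformly in $T$,
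\[
 \PP\Bigl(\lambda_T-\lambda'_T<\frac\xi{nd}\Bigr)\le\frac{2\xi}\eta+o(1).
\]
Take $\xi=\delta\eta/8$, and give $T$ the weight $\gamma^{|T|}\eta^{d-|T|}$. By
Markov's inequality, with probability at least $1-\delta/2-o(1)$, the sets with
such a small gap have total weight at most $1/2$. The sets with $d-|T|<\eta d/2$
have weight $o(1)$. So \eqref{eq:shell} gives $P(\calX)\ge c_2\delta/n$.

\emph{Most points of $\calX$ can leave $\calS$ in many directions.} Let
$x\in\calX$, $t=t(x)$ and $k\in T(x)\cap A_1(t)$. Exactly $r$ rows have
$T(x)$-score at least $t$. Removing $k$ from $T(x)$ takes one of them below $t$,
so $\lambda_{T(x)\setminus\{k\}}<t$. Write $x^{k\to v}$ for $x$ with its $k$-th
coordinate replaced by $v$. By \eqref{eq:member},
\begin{equation}\label{eq:exit}
 x^{k\to v}\notin\calS\qquad\text{for all }v\in(U_k,tU_k).
\end{equation}
This interval lies in $(0,1)$ and has length at least $\eta/2$.

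Call $x$ \emph{typical} if $|T(x)\cap A_1(t(x))|\ge\gamma\pi_0d/4$. Draw $x$ from
$P$, and condition on $t(x)=t\in\calI$ and on the coordinate attaining it. The
other coordinates belong to $T(x)$ independently, with probability
$1/t\ge\gamma$. By Chernoff's bound, the atypical points of $\calX$ have
probability at most $\exp(-c_3d)$.

\emph{Large rectangles cannot avoid these exits.} Put $\rho=\gamma\pi_0\eta/8$ and
$c=\rho/4$. Intersect the members of $\calU$ with $[0,1]^d$, and call a member
\emph{large} if its volume is at least $\exp(-2cd)$. The other members have total
volume at most $\exp(-cd)$. The side lengths $s_k$ of a large member satisfy
\[
 \sum_k(1-s_k)\le-\sum_k\log s_k\le\rho d/2 .
\]
Let $\calX'$ be the set of typical points of $\calX$ that lie in a large member.
For $x\in\calX'$, the intervals in \eqref{eq:exit} have total length at least
$\rho d$. At most $\rho d/2$ of this length falls outside the sides of that
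member. Hence
\[
 \sum_{k=1}^d\int_0^1\mathbf1\{x^{k\to v}\in\calU\setminus\calS\}\,dv
 \ge\frac{\rho d}2\qquad(x\in\calX').
\]
The integral of the left side over all $x\in[0,1]^d$ is
$d\,P(\calU\setminus\calS)$. Therefore
$P(\calX')\le(2/\rho)P(\calU\setminus\calS)$, and
\[
 \frac{c_2\delta}n\le P(\calX)\le P(\Ra\setminus\calU)
 +\frac2\rho P(\calU\setminus\calS)+\exp(-cd)+\exp(-c_3d).
\]
The last two terms are $o(1/n)$, because $d\ge n^\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:worst}}\label{pf:worst}

\emph{Upper bound.} Given $T$, choose $r$ rows with $T$-score at least
$\lambda_T$, and for each a coordinate attaining its score. Let $T'$ consist of
the chosen coordinates that lie in $T$. Then $\lambda_{T'}=\lambda_T$. So
irredundant sets have at most $r$ elements, and
$N\le\sum_{j\le r}\binom dj\le(\mathrm ed/r)^r$.

\emph{A construction.} Let $E_1,\ldots,E_r$ be nonempty subsets of $[d]$ with no
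common element, and let $V\ge2$. Set $e_i^{(k)}=V^2$ for $i\le r$ and $k\in E_i$.
Each column has fewer than $K$ such entries. Add entries equal to $V$ until each
column has $K$ assigned entries, and set the rest to $1$. Then $U_k=V$ and
$L_k=1$. We get $\lambda_T=V^2$ if $T$ meets every $E_i$, and $\lambda_T=V$
otherwise. The irredundant sets are thus $\varnothing$ and the minimal sets
meeting every $E_i$. Disjoint sets $E_i$ of size $\lfloor d/r\rfloor$ give the
lower bound.

\emph{Hardness.} It is NP-hard to decide whether a graph on $d$ vertices has a
vertex cover of size less than $d/2$. This follows from the hardness of vertex
cover \citep{Kar72} by adding isolated vertices and at least one disjoint
triangle. The padded graph has no vertex on every edge. Choose $n$ so that $r$ is
the number of edges, let the $E_i$ be the edges, and take $V=2^{4d}$.

The volume of $B_T$ is $V^{3d-2|T|}$ if $T$ is a cover, and at most $V^{2d}$
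otherwise. So $\calS$ has volume at least $V^{2d+1}$ if a small cover exists, and
at most $2^dV^{2d}$ if not. An approximation within a factor $2^d$ distinguishes
these cases.\qed

\subsection{Proof of Corollary~\ref{cor:examples}}\label{pf:examples}

All the laws below are regular, and \eqref{eq:mean} gives
$\bar N_d\le2\exp(\sum_ka_k/b_k)$. For i.i.d.\ targets with distribution function
$F_1$, write $u$ and $h$ for the common coordinates. Then
\[
 F_1(h)^d=1-\alpha,\qquad a_k=hf_1(h)F_1(h)^{d-1},\qquad b_k=uf_1(u).
\]

\emph{Item 1.} If $F_1(x)=1-x^{-\beta}$ on $(1,\infty)$, then $b_k=\beta\eta$.
Also $\sum_ka_k=\beta d(1-F_1(h))F_1(h)^{d-1}\le\beta\alpha$, since exactly one
exceedance of $h$ is no more likely than at least one. So
$\sum_ka_k/b_k\le\alpha/\eta\le1$.

\emph{Item 2.} Rescaling a target does not change $N$, so let the Gaussian vector
$Z$ have unit variances. Then $b_k=b$. For $x>0$ put
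\[
 q_k(x)=\PP(|Z_l|\le x\text{ for all }l\ne k\mid Z_k=x).
\]
Write $Z_l=\rho_lZ_k+Z'_l$ with $Z'$ independent of $Z_k$. The constraints read
$-(1+\rho_l)x\le Z'_l\le(1-\rho_l)x$, so $q_k$ is nondecreasing. Hence
\[
 \alpha=\sum_k\int_h^\infty2\phi(x)q_k(x)\,dx\ge2\bPhi(h)\sum_kq_k(h).
\]
Since $a_k=2h\phi(h)q_k(h)$, Mills' inequality gives
\[
 \sum_ka_k\le\alpha\,\frac{h\phi(h)}{\bPhi(h)}\le\alpha(1+h^2).
\]
A union bound gives $\alpha\le d\exp(-h^2/2)$, so $h^2\le2\log(d/\alpha)$. This
proves the first claim. For independent coordinates, $2\bPhi(h)\sim\ell/d$ and
$h^2\sim2\log d$. So $a_k\sim2(1-\alpha)\ell(\log d)/d$, which gives the second
claim.

\emph{Item 3.} Here $a_k=h^d=1-\alpha$ and $b_k=\gamma$.

\emph{Item 4.} Formula \eqref{eq:mean} is less than $2^d-1$, because every
$\pi_k<1$. For the converse, modify the uniform density in a neighbourhood of
$\gamma$ that excludes $h=(1-\alpha)^{1/d}$. Keep it positive and continuous,
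preserve the mass on each side of $\gamma$, and give it the value $\xi$ at
$\gamma$. Then $a_k=1-\alpha$ and $b_k=\gamma\xi$. As $\xi\to0$, we get
$\pi_k\to1$ and $\bar N_d\to2^d-1$.\qed

\end{document}
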